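# The Worst-Case Amount of Data Required for Recognizing Objects of Bounded Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lindenbaum bounded the amount of data that suffices for recognizing planar objects of perimeter at most $L$ and similarity at most $r$. For clutter-free scenes measured with accuracy $\Delta$, his bound contains the term $\kappa\log n$, where $n=L/\Delta$, and $\kappa=2,3,4,6$ for the translation, Euclidean, similarity, and affine classes. His lower bound contains no such term. We show that the correct worst-case coefficients are $\rho=1,\ 5/3,\ 2,\ 3$. For fixed similarity and confidence, large $n$, and libraries of $2\le m\le\exp((\log n)^{3/2})$ objects, the number of features required to identify the object in a clutter-free scene is, in the worst case, $(\rho\log n+\log m+O(\log\log n))/\log(1/r)$. The lower bound holds for every algorithm, and is attained by polygons that depend on $n$. For samples of at most $(\log n)^2$ features, we also determine the consistent subset size needed to prevent false hypotheses. The fractional coefficient of rigid motions comes from an inequality for averages over circles.

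**Index Terms**—Object recognition, similarity measures, lower bounds, sample complexity, performance analysis.

## 1 INTRODUCTION

A model-based recognition system usually accepts a hypothesis when enough image features lie near the hypothesized boundary. A wrong object may pass this test because part of it resembles the object in the scene. It also has many poses, and each pose gives it another chance. The amount of data that rules out such an accident therefore depends on both the shapes and the transformations.

Lindenbaum [1] quantified the two effects for objects restricted only by their perimeter. He measured resemblance by a similarity parameter $r$, and counted poses by a metric cover. If the perimeter is $n$ times the measurement accuracy and the transformations have $\kappa$ parameters, the cover contributes $\kappa\log n$ to his bound for clutter-free scenes. The lower bound in [1] examines a single pose and does not grow with $n$. This leaves the question studied here: At a given similarity, must the amount of data grow with $n$, and, if so, how fast?

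Several earlier papers bear on this question. Similarity was introduced in [2]. A refinement of the clutter-free upper bound is announced in [1] and deferred to the report [3]. We have not been able to compare our constants with those of [2], [3], and the integer exponents in our upper bound may be anticipated there. Lindenbaum and Ben-David [4] used the VC-dimension to obtain upper bounds that are logarithmic in the algebraic complexity of the objects and in the library size. Accidental matches to uniform clutter were analyzed in [5], [6]. Random patterns have given lower bounds for image matching [7] and for aligning a template in Gaussian noise [8], in different observation models.

We give matching bounds for clutter-free scenes, with the similarity held fixed. The logarithmic term is unavoidable in the worst case, but its coefficient is not the number of parameters. For translations, similarities, and affine maps, it is half that number. For rigid motions, it is $5/3$ rather than $3/2$. The logarithm of the library size adds to this term. On the libraries we construct, with slightly less data, no algorithm does noticeably better than guessing which half of the library contains the object.

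The proofs use several known ideas. The upper bound determines a pose from a few features, as in alignment [9] and sample compression [10]. For rigid motions, it counts point pairs at a nearly prescribed distance. An estimate of essentially this form is known in geometric pattern matching [11]; we derive it from the inequality of Strichartz and Littman [12], [13]. Our Euclidean objects are arranged like the standard Knapp example for that inequality. The bound for arbitrary algorithms is a soft covering argument in the sense of Wyner [14].

Section 2 specifies the model. Section 3 finds the sufficient and the necessary consistent subset sizes (Theorem 1), and Section 4 treats arbitrary algorithms (Theorem 9).

## 2 MODELING THE DATA AND THE HYPOTHESES

### 2.1 The Data Model

We identify an object with its boundary, a rectifiable simple closed curve. For a planar set $E$, let $|E|$ be its area and $E^\lambda$ its open $\lambda$-neighborhood. The accuracy $\Delta$ is our unit of length. Thus, the *extended boundary* of $W$ is $W^1$, and the perimeter bound is $n=L/\Delta\ge1$. Logarithms are natural, and $\Lambda=\log n$.

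A clutter-free scene consists of one object instance $W$. The data are $N$ independent features, uniformly distributed in $W^1$, as in [1, Section 3.3].

### 2.2 The Hypotheses and Their Similarity to the Scene

Let $G$ be one of the four groups in Table 1. Euclidean and similarity transformations preserve orientation. An instance $tV$, $t\in G$, is *admissible* if its perimeter is at most $n$. It is *consistent* with the features lying in $(tV)^1$. Following [1], [2], the similarity of $V$ to the scene $W$ is

$$
\operatorname{sim}(V,W)=\sup_{tV\ \text{admissible}}\frac{|(tV)^1\cap W^1|}{|W^1|}.
$$

**TABLE 1**

| Transformation class | Coefficient $\kappa$ in [1] | Correct coefficient $\rho$ | Anchor features $j$ |
|---|---|---|---|
| Translations | 2 | 1 | 1 |
| Euclidean | 3 | 5/3 | 2 |
| Similarity | 4 | 2 | 2 |
| Affine | 6 | 3 | 3 |

The similarity bound $r\in(0,1)$ is fixed throughout, and implicit constants may depend on it.

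### 2.3 Some Standard Estimates

For a polygon $V$ of perimeter $\ell$, a bounded set $E$, and $c\ge1$,

$$
|V^\lambda|\le2\lambda\ell+\pi\lambda^2,\qquad |E^{c\lambda}|\le c^2|E^\lambda|. \tag{1}
$$

The first inequality follows by adding edges one at a time. The second is due to Kneser [15]. For finite $E$, it follows by contracting every Voronoi cell toward its site by the factor $c$; the general case follows by exhaustion.

Write $\Psi(N,p,k)=\operatorname{Prob}\{\operatorname{Bin}(N,p)\ge k\}$. Comparing individual binomial terms gives, for $0<p\le p'\le1$ and integers $k\le N$,

$$
\Psi(N,p',k)\le(p'/p)^N\Psi(N,p,k),\qquad
\Psi(N,r,k-1)\le\frac{2N}{r}\Psi(N,r,k). \tag{2}
$$

The function

$$
D(\theta)=\theta\log\frac{\theta}{r}+(1-\theta)\log\frac{1-\theta}{1-r}
$$

increases from $0$ to $\log(1/r)$ on $[r,1]$. In this range,

$$
\frac{r}{4N^2}e^{-ND(\theta)}\le\Psi(N,r,\theta N)\le e^{-ND(\theta)}. \tag{3}
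$$

The right inequality is Chernoff's. For the left one, put $i=\lfloor\theta N\rfloor$. If $i\ge rN$, the binomial term at $i$ is at least $e^{-ND(i/N)}/(N+1)$ [16, Chapter 11]. Otherwise, the tail from $i$ contains the mode and is at least $1/(N+1)$. In either case, (2) accounts for the rounding.

## 3 ANALYSIS OF THE DISCRIMINATION TASK

### 3.1 The Goal and the Main Result

Suppose that $m$ wrong objects may be hypothesized, each with similarity at most $r$ to the scene. A *false hypothesis of size $k$* is an admissible instance of one of them that is consistent with at least $k$ features. We seek the values of $k$ for which no such hypothesis is likely to exist. Put

$$
H=\rho\log n+\log m.
$$

**THEOREM 1.** *For every $r,\delta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, and let $m,N,k$ be positive integers satisfying $m\le\exp(\Lambda^{3/2})$, $N\le\Lambda^2$, and $rN\le k\le N$.*

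*(a) If $ND(k/N)\ge H+C\log\Lambda$, then, for every clutter-free scene and every $m$ objects with similarity at most $r$ to it, a false hypothesis of size $k$ exists with probability at most $\delta$.*

*(b) If $ND(k/N)\le H-C\log\Lambda$, then there are a polygonal scene and $m$ polygonal objects with similarity at most $r$ to it, all of perimeter at most $n$, for which a false hypothesis of size $k$ exists with probability at least $1-\delta$.*

For comparison, take $m=1$ and an image of side comparable to $L$. The sufficient condition in [1, Corollary 5] then reads

$$
k\ge\frac{vNr+\kappa\log n+\kappa\log(vN)+\log(1/\delta)+O(1)}{\log(1+v)}
$$

for any $v>0$. It is stated there for $\kappa=6$, and the covers in [1] give the other values. Replacing the Poisson-type tail behind this expression by the binomial tail is routine, and gives $ND(k/N)\ge\kappa\log n$ to leading order. Theorem 1 says that $\kappa$ can be lowered to $\rho$, and no further.

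**EXAMPLE 1.** Let $m=1$ and $N=\lfloor\Lambda^2\rfloor$. Expanding $D$ near $r$ shows that the worst-case threshold is

$$
k=Nr+(1+o(1))\sqrt{2\rho\,r(1-r)N\log n}.
$$

### 3.2 The Sufficient Subset Size

We do not cover all the instances. We let a few features select a short list of instances, and test this list against the remaining features.

#### 3.2.1 Widening an Extended Boundary

**LEMMA 2.** *For curves $V,W$ and $0<\varepsilon\le1$,*

$$
|(V^{1+\varepsilon}\setminus V^1)\cap W^1|\le48\varepsilon|W^1|.
$$

**PROOF.** Let $E=V\cap W^3$. The set in question lies in $E^{1+\varepsilon}\setminus E^1$. By (1), its area is at most $3\varepsilon|E^1|\le3\varepsilon|W^4|\le48\varepsilon|W^1|$. $\square$

#### 3.2.2 Counting Pairs at a Given Distance

We identify the plane with $\mathbb C$. The circular averaging inequality [12], [13] states that

$$
\Big\|\int_0^{2\pi}f(\,\cdot+e^{i\varphi})\,d\varphi\Big\|_{L^3(\mathbb R^2)}\le c\,\|f\|_{L^{3/2}(\mathbb R^2)} \tag{4}
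$$

for an absolute constant $c$.

**LEMMA 3.** *Let $0<\eta\le1$, and let $P$ be an $\eta$-separated subset of a curve of length at most $n$. For every $d\ge0$, there are $O(\eta^{-3}n^{5/3})$ pairs $(p,p')\in P^2$ whose distance differs from $d$ by at most $5$.*

**PROOF.** We may assume that $d\le n+5$. The set $P$ has $O(n/\eta)$ points. The open discs of radius $\eta/2$ about them are disjoint, and their union $A$ has area $O(\eta n)$. Put

$$
I(u)=\int_A\int_0^{2\pi}\mathbf 1_A(y+ue^{i\varphi})\,u\,d\varphi\,dy.
$$

Hölder's inequality and (4) give $I(1)=O(|A|^{4/3})$ for any set $A$. By rescaling, $I(u)=O(u^{1/3}|A|^{4/3})$.

Each counted pair contributes $(\pi\eta^2/4)^2$ to the measure of

$$
\{(y,y')\in A^2:\ d-6\le|y-y'|\le d+6\}.
$$

This measure is the integral of $I(u)$ over $u\ge0$, $|u-d|\le6$. The number of pairs is therefore $O(\eta^{-4}n^{1/3}(\eta n)^{4/3})$. $\square$

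#### 3.2.3 A Short List of Instances

Let $j$ be as in Table 1.

**LEMMA 4.** *Let $\mathcal I$ be any family of admissible instances of $V$, and let $0<\varepsilon\le1$. To every $j$-tuple of points one can assign a list of $O(\varepsilon^{-9}n^\rho)$ members of $\mathcal I$ with the following property. If a nonempty finite set $X$ lies in $J^1$ for some $J\in\mathcal I$, then $X\subset J_*^{1+\varepsilon}$ for some $J_*$ on the list of a $j$-tuple from $X$. Repetitions in the tuple are allowed.*

**PROOF.** Assume that $\mathcal I$ is nonempty. We first normalize $V$, without changing its family of instances, so that its perimeter is at most $3n$ and every admissible transformation is $1$-Lipschitz. This already holds for translations and rigid motions. For similarities, rescale $V$ to perimeter $n$.

For affine maps, parametrize $V$ by $\zeta$ and consider the norm $\|u\|_V=\int|u\cdot\zeta'|$. By John's ellipse theorem, we may replace $V$ by a linear image for which $n|u|\le\|u\|_V\le\sqrt2\,n|u|$. Its perimeter is at most $\|e_1\|_V+\|e_2\|_V\le3n$. If $A$ is the linear part of an admissible map and $|u|=1$, then

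$$
n|A^{\mathsf T}u|\le\|A^{\mathsf T}u\|_V\le\operatorname{length}(AV)\le n.
$$

Hence, $\|A\|\le1$.

Put $\eta=\varepsilon/7$. Take a maximal $\eta$-separated set $P\subset V$, which has $O(n/\eta)$ points, and partition the plane into squares of side $\eta$. A *record* consists of $p_1,\dots,p_j\in P$ and squares $Q_1,\dots,Q_j$ such that some $tV\in\mathcal I$ satisfies $tp_i\in Q_i$ for all $i$. Choose one such transformation $t_*$ for every record. The list of $(x_1,\dots,x_j)$ consists of the instances $t_*V$ of those records in which each $Q_i$ is within distance $2$ of $x_i$.

There are $O(\eta^{-2j})$ choices of squares and $O((n/\eta)^j)$ choices of points. This gives the stated size for the three classes with $\rho=j$. For rigid motions, $|p_1-p_2|$ must also be within $5$ of $|x_1-x_2|$, and Lemma 3 bounds the size by $O(\eta^{-7}n^{5/3})$.

Now let $X\subset(tV)^1$, with $tV\in\mathcal I$. For each $x\in X$, choose $p(x)\in P$ with $|x-tp(x)|<1+\eta$. Select *anchors* $p_i=p(x_i)$ from $p(X)$ as follows.

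- For translations, take any point.
- For rigid motions and similarities, take a farthest pair.
- For affine maps, take a triangle of maximal area. If $p(X)$ is collinear, take a farthest pair and repeat one point.

For every $t'\in G$ and $p\in p(X)$, we then have

$$
|tp-t'p|\le3\max_i|tp_i-t'p_i|. \tag{5}
$$

For translations, $t-t'$ is constant. In the other cases, $p=\sum_i\alpha_ip_i$ with $\sum_i\alpha_i=1$ and $|\alpha_i|\le1$. For rigid motions and similarities, the coefficients are complex, and $t-t'$ is complex affine. For affine maps, they are real barycentric coordinates. This proves (5).

The anchors and the squares containing the points $tp_i$ form a record, and its instance $t_*V$ is on the list of $(x_1,\dots,x_j)$. Since $|tp_i-t_*p_i|\le2\eta$, (5) gives $|x-t_*p(x)|<1+7\eta$ for all $x\in X$. $\square$

**CLAIM 5.** *Let $\mathcal I$ be a family of admissible instances of one object, each satisfying $|J^1\cap W^1|\le r|W^1|$. For all $N\ge1$ and integers $rN\le k\le N$, the probability that some $J\in\mathcal I$ is consistent with at least $k$ features from the scene $W$ is*

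$$
O\big(N^{15}n^\rho e^{-ND(k/N)}\big).
$$

**PROOF.** Apply Lemma 4 with $\varepsilon=r/(48N)$. Fix one of the at most $N^3$ tuples of anchor indices, condition on these features, and fix a member $J_*$ of their list. By Lemma 2, each remaining feature falls in $J_*^{1+\varepsilon}$, independently, with probability at most $p'=\min(1,r+r/N)$. At least $k-j$ of them must do so. By (2) and (3), this has probability at most

$$
\Psi(N,p',k-j)\le e\,(2N/r)^3e^{-ND(k/N)}.
$$

Sum over the tuples and over the $O(N^9n^\rho)$ members of each list. $\square$

### 3.3 The Necessary Subset Size

We construct objects that fill a common region with independent random textures of density slightly below $r$. Any one instance then covers at most a fraction $r$ of another object. Yet, about $n^\rho$ distinguishable poses leave the region almost in place, and each offers a nearly independent chance of matching the data.

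A square of side about $\sqrt n$ has about $n^{\kappa/2}$ such poses. For rigid motions, a different region has more. Take two rectangles of width $b\approx n^{2/3}$ and height $a\approx n^{1/3}$, one above the other at distance nearly $n$. A rotation by the angle $b/n$ slides a rectangle horizontally by about $b$, but moves its points vertically by only $b^2/n\approx a$. There are thus about $b$ usable rotations for each of $ab\approx n$ translations, or $n^{5/3}$ poses in all.

From now on, $n$ is large and $m,N,k$ are in the ranges of Theorem 1. All $o(1)$ terms are uniform in these ranges.

#### 3.3.1 The Objects and Their Poses

Set

$$
q=r-\Lambda^{-3},\quad\varepsilon=\Lambda^{-4},\quad M=2\lceil\Lambda^5\rceil,\quad\gamma=\Lambda^{-7},\quad\tau=\Lambda^{-8},
$$

$$
h=2(1-\varepsilon)/q,\qquad w=Mh.
$$

Note that $2<h=O(1)$. Divide the plane into square *cells* of side $w$. The region $R$ consists of one or two *fields*.

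- For the Euclidean class, the fields are $[0,b]\times[0,a]$ and $[0,b]\times[d,d+a]$. Here, $a$ and $d$ are the least multiples of $w$ exceeding $n^{1/3}$ and $n/M$, respectively.
- For the other classes, the only field is $[0,b]^2$, and we put $a=b$ and $d=0$.

In both cases, $b$ is the largest multiple of $w$ for which $|R|\le(1-\varepsilon)hn$. Thus, $b$ is of order $n^{2/3}$ or $n^{1/2}$, respectively, $ab$ is of order $n$, and

$$
q|R|=2n(1-O(\varepsilon)). \tag{6}
$$

**DEFINITION 1** (random object). *Give every cell of $R$ an independent offset $z$, uniform in $[0,h)$. Draw $M$ horizontal strands across the cell, at heights $z,z+h,\dots,z+(M-1)h$ above its bottom. Join corresponding strands of horizontally adjacent cells along their common side. This produces an even number of disjoint paths from the line $x=0$ to the line $x=b$. Join consecutive paths, in order of height, alternately along $x=b$ and along $x=0$. Finally, extend the two free ends horizontally to the line $x=-1$ and join them there.*

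Each path stays in its own half-open horizontal band of height $h$, so the result $V$ is a simple polygon. The strands have total length $|R|/h$. All the other segments have total length $O(|R|/w+a+d)=O(n/M)$. The perimeter is therefore at most $(1-\varepsilon+O(1/M))n$, whatever the offsets.

A point of $R$ is *inner* if its distance from the sides of its cell exceeds $2h$. The *core* $U$ of $V$ is the set of inner points at distance less than $1-\varepsilon$ from a strand. For an inner point $y$,

$$
\operatorname{Prob}\{y\in U\}=q,\qquad\operatorname{Prob}\{y\in V^{1+\varepsilon}\}\le q+O(\varepsilon), \tag{7}
$$

and both events depend only on the offset of the cell containing $y$. The inner part of a cell has side $(M-4)h$, so the core always occupies exactly a fraction $q$ of it.

Next, define a random transformation $g(y)=y+u+By$. The vector $u$ is uniform in $[-\tau b,\tau b]\times[-\tau a,\tau a]$. The matrix $B$ is independent of $u$ and is chosen as follows.

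- For translations, $B=0$.
- For rigid motions, $I+B$ is a rotation by an angle uniform in $[-\tau b/n,\tau b/n]$.
- For similarities, $B$ is multiplication by a complex number uniform in $[-\tau,\tau]^2$.
- For affine maps, $B$ is uniform in $[-\tau,\tau]^4$.

Every such $g$ moves the points of $R$ by $O(\tau b)$ horizontally and $O(\tau a)$ vertically. For a rotation angle $\varphi$, this follows from $|\varphi|n\le\tau b$ and $|\varphi|b+\varphi^2n=O(\tau b^2/n)=O(\tau a)$.

Let $T$ be the set of inverses of these transformations. It contains the identity, and its members change lengths and areas by factors $1+O(\tau)$. Since $1/M$ and $\tau$ are $o(\varepsilon)$, every $tV$ with $t\in T$ is admissible. Moreover, by (1) and (6),

$$
tU\subset(tV)^1,\qquad 2n(1-O(\varepsilon))\le|tU|\le|(tV)^1|\le2n+\pi. \tag{8}
$$

#### 3.3.2 The Similarity of Two Random Objects

**LEMMA 6.** *Let $V,W$ be independent random objects. With probability at least $1-e^{-\sqrt n}$, we have $\operatorname{sim}(V,t'W)\le r$ for all $t'\in T$.*

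**PROOF.** Fix $V$. Let $\mathcal M$ consist of those $s\in G$ for which $sV$ has perimeter at most $(1+\varepsilon)n$ and meets the disc of radius $2n$ about the origin. The polygon $V$ contains horizontal and vertical unit segments, and lies within distance $n$ of the origin. The coefficients of every $s\in\mathcal M$ are therefore $O(n^2)$. Consequently, there is a subset $\mathcal M_0\subset\mathcal M$ of size $n^{O(1)}$ such that, for every $s\in\mathcal M$, some $s_0\in\mathcal M_0$ satisfies $sV\subset(s_0V)^\varepsilon$.

Fix $s_0\in\mathcal M_0$ and put $Y=(s_0V)^{1+2\varepsilon}$. By (1), $|Y|\le2n(1+O(\varepsilon))$. The points of $W^{1+\varepsilon}$ that are not inner, including those outside $R$, have area $O(n/M+a+b+d)=O(n/M)$.

The area of the inner part of $Y\cap W^{1+\varepsilon}$ is a sum of $O(n/M^2)$ independent terms in $[0,w^2]$, one for each cell. By (7), its mean is at most $(q+O(\varepsilon))|Y|$. By Hoeffding's inequality, it exceeds its mean by $\varepsilon n$ with probability at most $\exp(-\Omega(\varepsilon^2n/M^2))$. A union bound over $\mathcal M_0$ shows that, with the stated probability,

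$$
|(sV)^{1+\varepsilon}\cap W^{1+\varepsilon}|\le2n(q+O(\varepsilon))\quad\text{for all }s\in\mathcal M. \tag{9}
$$

Now let $tV$ be admissible, let $t'\in T$, and put $s=t'^{-1}t$. The map $t'^{-1}$ sends $(tV)^1\cap(t'W)^1$ into the intersection in (9). If that intersection is nonempty, then $s\in\mathcal M$. By (8) and (9), the overlap ratio is at most $q+O(\varepsilon)<r$. $\square$

#### 3.3.3 Features in General Position

**DEFINITION 2** (spread sample). *A sample $x=(x_1,\dots,x_N)\in R^N$ is spread if the following conditions hold.*

1. *Every feature is at least $\gamma b$ from the vertical sides of its field, and at least $\gamma a$ from the horizontal sides.*
2. *Any two features in the same field are at least $\gamma b$ apart horizontally.*
3. *If there is one field, any three features span a triangle of area at least $\gamma b^2$.*
4. *If there are two fields, each contains at most $3N/4+\sqrt\Lambda$ features.*

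**LEMMA 7.** *A sample drawn uniformly from $R$, or from $W^1$ for any realization $W$ of the random object, is spread with probability $1-o(1)$.*

**PROOF.** In the second case, (8) shows that all the features lie in the core with probability $1-O(N\varepsilon)$. We condition on this event. In both cases, the features are now independent, have density $O(1/|R|)$ on $R$, and are equally likely to fall in each field.

A given feature, pair, or triple violates the corresponding condition with probability $O(\gamma)$. For triples, rescale the field to the unit square. If the first two points are at distance $\ell$, the third must lie in a strip of width $4\gamma/\ell$, and $1/\ell$ has bounded expectation. Conditions 1–3 thus fail with probability $O(N^3\gamma)=o(1)$. Condition 4 cannot fail if $N\le\sqrt\Lambda$. Otherwise, it fails with probability $O(1/N)$, by Chebyshev's inequality. $\square$

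#### 3.3.4 The Fraction of Matching Poses

Fix a spread sample $x$ and put $\theta=k/N$. Let $N_F$ be the number of features in the field $F$, and define

$$
\beta_F=\Psi(N_F,q,\lceil\theta N_F\rceil),\qquad\beta=\prod_F\beta_F.
$$

Call $g$ *regular* if all the points $gx_i$ are inner. Call it a *match* for $V$ if it is regular and, for every field $F$, at least $\lceil\theta N_F\rceil$ of the features in $F$ are mapped into the core of $V$. By (8), a match makes the admissible instance $g^{-1}V$ consistent with at least $k$ features.

**LEMMA 8** (main). *There is a constant $C_0$ with the following property. Suppose that $ND(\theta)\le H-C_0\log\Lambda$. Let $V_1,\dots,V_{m'}$ be independent random objects, where $m'\ge m/3$, and put*

$$
Z(x)=\frac1{m'}\sum_{\nu=1}^{m'}\operatorname{Prob}_g\{g\text{ is a match for }V_\nu\}.
$$

*Then $Z(x)=(1+o(1))\beta$ with probability $1-o(1)$ over the objects, uniformly over spread samples $x$.*

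**PROOF.** We write $A\preceq A'$ if $A\le\Lambda^cA'$ for large $n$, where $c$ is an absolute constant independent of $C_0$.

*The mean.* Since $\tau=o(\gamma)$, every $g$ keeps each feature in its field. For $i\ne i'$ and any $g,g'$, the points $gx_i$ and $g'x_{i'}$ lie in different cells. Indeed, they are either in different fields or at least $(\gamma-O(\tau))b>w$ apart horizontally.

Given $B$, the point $gx_i$ is uniform in a rectangle whose sides exceed $w$. It fails to be inner with probability $O(1/M)$. Hence, $g$ is regular with probability $1-O(N/M)$. By (7), a fixed regular $g$ is a match with probability exactly $\beta$. Therefore, $\mathbb EZ=(1-o(1))\beta$.

*Coincidences between two poses.* Draw $g,g'$ independently, and let $S$ be the set of indices $i$ for which $gx_i$ and $g'x_i$ share a cell. Condition on $g'$. Given $B$, the event $i\in S$ confines $u$ to a square of side $w$. Its conditional probability is

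$$
O\big(w^2/(\tau^2ab)\big)\preceq n^{-1}. \tag{10}
$$

Two indices $i,i'\in S$ also impose a condition that does not involve $u$:

$$
|(B-B')(x_i-x_{i'})|\le4w. \tag{11}
$$

For similarities, (11) confines $B$ to a disc of radius $4w/(\gamma b)$, an event of probability $\preceq n^{-1}$. For affine maps, three indices in $S$ confine each row of $B$ to a parallelogram of area $O(w^2/(\gamma b^2))$, an event of probability $\preceq n^{-2}$.

For rigid motions, (11) confines the angle to an interval of length $O(w/|x_i-x_{i'}|)$, whose probability is

$$
O\Big(\frac{wn}{\tau b\,|x_i-x_{i'}|}\Big).
$$

If the two features share a field, their distance is at least $\gamma b$, and this probability is $\preceq n^{-1/3}$. Otherwise, their distance is at least $n/(2M)$, and it is $\preceq n^{-2/3}$.

Multiply by (10) and sum over the at most $N^3$ choices of indices. In every case, $\operatorname{Prob}\{S\ne\emptyset\}\preceq n^{-1}$. With one field,

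$$
\operatorname{Prob}\{\#S\ge\rho\}\preceq n^{-\rho}. \tag{12}
$$

With two fields,

$$
\operatorname{Prob}\{\#S\ge2\}\preceq n^{-4/3},\qquad
\operatorname{Prob}\{S\text{ meets both fields}\}\preceq n^{-5/3}. \tag{13}
$$

*The variance.* Fix regular $g,g'$ and consider one random object. If $S$ is empty, the two match events are independent. Otherwise, enlarge the event that $g'$ is a match by counting all the features indexed by $S$ as successes. The enlarged event involves no cell used by $g$, so it is independent of the event that $g$ is a match.

The probability of the enlarged event is at most $\beta/q^{\#S}$, and, of course, at most $1$. If $S$ involves only the field $F$, it is also at most $\beta/\beta_F$. Multiplying any of these bounds by $\beta$ bounds the covariance of the two match events.

With one field, use the first bound when $\#S<\rho$ and the second otherwise. With two fields, use the first when $\#S=1$, the second when $S$ meets both fields, and the third in the remaining case. The objects are independent, so (12) and (13) give

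$$
\frac{\operatorname{Var}Z}{\beta^2}\preceq\frac1n+\frac1{mn^\rho\beta}+\frac1{mn^{4/3}\min_F\beta_F}, \tag{14}
$$

where the last term is present only for rigid motions.

Since $(r/q)^N=1+o(1)$, (2) and (3) give $1/\beta_F\preceq e^{N_FD(\theta)}$. Thus, $1/\beta\preceq e^{ND(\theta)}\le mn^\rho\Lambda^{-C_0}$, and the second term of (14) is $\preceq\Lambda^{-C_0}$. For rigid motions, condition 4 gives

$$
N_FD(\theta)\le\tfrac34H+\sqrt\Lambda\log(1/r)=\tfrac54\log n+\tfrac34\log m+o(\log n).
$$

The last term of (14) is therefore at most $n^{-1/12+o(1)}$. For large $C_0$, we obtain $\operatorname{Var}Z=o(\beta^2)$, and Chebyshev's inequality completes the proof. $\square$

### 3.4 Combining the Two Bounds

**PROOF** (of Theorem 1). For (a), sum the bound of Claim 5 over the $m$ objects. The result is $O(\Lambda^{30-C})$, which is at most $\delta$ for large $C$.

For (b), take $C\ge C_0$. Draw independent random objects $W,V_1,\dots,V_m$, and then draw the features from $W^1$. By Lemma 7, the sample is spread with probability $1-o(1)$. It is independent of $V_1,\dots,V_m$, so Lemma 8 gives $Z>0$ with probability $1-o(1)$. In that event, a false hypothesis of size $k$ exists.

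By Markov's inequality, for all but an $o(1)$ fraction of the choices of objects, this event has conditional probability at least $1-\delta$. By Lemma 6, all $m$ similarities are at most $r$, except with probability $me^{-\sqrt n}=o(1)$. Some choice has both properties. $\square$

## 4 FROM CONSISTENCY TO ARBITRARY ALGORITHMS

The existence of a false hypothesis defeats a test based on consistency. Another algorithm might still identify the object, for example by weighing how many poses of each object fit the data. We show that this gives no leading-order advantage in the worst case.

**DEFINITION 3** (recognition task). *A task consists of a library $V_1,\dots,V_m$ and a set of poses $T\subset G$. Its scenes are the instances $tV_\nu$, $t\in T$. Every scene must be admissible, and $\operatorname{sim}(V_{\nu'},tV_\nu)\le r$ must hold whenever $\nu'\ne\nu$. An algorithm receives $N$ features from a clutter-free scene and must output $\nu$. It may be randomized, and may depend on the library and on $T$.*

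Let $N^*$ be the least $N$ such that every task has an algorithm that errs with probability at most $\delta$ on each of its scenes.

**THEOREM 9.** *Fix $r\in(0,1)$ and $\delta\in(0,1/2)$. As $n\to\infty$, uniformly for $2\le m\le\exp(\Lambda^{3/2})$,*

$$
N^*=\frac{\rho\log n+\log m+O(\log\log n)}{\log(1/r)},
$$

*where the implicit constant depends only on $r$ and $\delta$. The upper bound is achieved by any algorithm that outputs an object having an admissible instance consistent with all the features. The lower bound holds even for libraries of simple polygons.*

**PROOF.** Take $k=N$, so that $D(k/N)=\log(1/r)$. The true object always has an instance consistent with all the features. Theorem 1(a) excludes the other objects when $N=\lceil(H+C\log\Lambda)/\log(1/r)\rceil$, a number that is less than $\Lambda^2$ for large $n$. This proves the upper bound.

Now suppose that $N\log(1/r)\le H-C_0\log\Lambda$. Take $m$ independent random objects and the pose set $T$ of Section 3.3.1. By Lemma 6, they form a task with probability at least $1-m^2e^{-\sqrt n}=1-o(1)$. Split the library into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, both at least $m/3$.

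Consider one half. Choose an object uniformly from it, apply the random pose $g^{-1}$, and draw the features. Let $f$ be the resulting density of the sample. Here, $\theta=1$ and $\beta=q^N$. For a spread sample $x$, (8) gives

$$
f(x)\ge\frac{Z(x)}{(2n+\pi)^N}.
$$

By Lemma 8, (6), and $N\varepsilon=o(1)$, with probability $1-o(1)$ over the library,

$$
f(x)\ge(1-o(1))\Big(\frac q{2n+\pi}\Big)^N\ge(1-o(1))|R|^{-N}.
$$

Let $f_0$ be the uniform density on $R^N$. The total variation distance between $f$ and $f_0$ is $\int(f_0-f)_+$. The last inequality and Lemma 7 show that its expectation over the library is $o(1)$.

The same holds for the other half. Hence, there is a task for which the two halves generate sample distributions at total variation distance $o(1)$. For any algorithm, the probabilities of answering in the correct half under these two distributions sum to at most $1+o(1)$. On some scene, therefore, the algorithm errs with probability at least $1/2-o(1)>\delta$. $\square$

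**EXAMPLE 2.** Consider two objects of similarity at most $1/2$ under rigid motions. The worst-case requirement is $(5/3+o(1))\log_2(L/\Delta)$ features. The cover argument of [1], even with an exact binomial tail, gives the coefficient $3$.

## 5 DISCUSSION

For clutter-free scenes and fixed similarity, we have determined how far the bound of [1] can be improved when only the perimeter of the objects is restricted. Its dependence on the accuracy cannot be removed. The coefficient of that dependence can be divided by $2$ for translations, similarities, and affine maps, and by $9/5$ for rigid motions. The logarithmic dependence on the library size is also necessary in the range considered, and adds to the cost of the unknown pose.

These are worst-case statements. The extremal polygons depend on $n$ and have $n^{1-o(1)}$ edges. The results do not say that a fixed pair of objects becomes harder to distinguish as the measurements improve. For objects of low algebraic complexity, the bounds of [4] can be much smaller.

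Two extensions are immediate. The lower bound of Theorem 9 remains valid if clutter that is independent of the scene is added to the $N$ object features, since an algorithm could generate such clutter itself. Claim 5 applies to any family of admissible instances. Taking the instances far from the true pose therefore gives the same sufficient subset size for clutter-free localization, with self-similarity in place of similarity.

We have not proved a matching lower bound for localization, nor an upper bound with the coefficient $\rho$ in the presence of clutter. It would also be interesting to find the coefficients for convex objects, whose boundaries cannot fill a region as ours do.

## REFERENCES

[1] M. Lindenbaum, "An Integrated Model for Evaluating the Amount of Data Required for Reliable Recognition," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 19, no. 11, pp. 1251–1264, 1997.

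[2] M. Lindenbaum, "Bounds on Shape Recognition Performance," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, no. 7, pp. 666–680, 1995.

[3] M. Lindenbaum, "On the Amount of Information Required for Object Recognition," CIS Report 9329, Technion, 1993, revised 1995.

[4] M. Lindenbaum and S. Ben-David, "VC-Dimension Analysis of Object Recognition Tasks," *J. Mathematical Imaging and Vision*, vol. 10, 1999.

[5] W.E.L. Grimson and D.P. Huttenlocher, "On the Verification of Hypothesized Matches in Model-Based Recognition," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 13, no. 12, pp. 1201–1213, 1991.

[6] E. Arias-Castro, D.L. Donoho, and X. Huo, "Adaptive Multiscale Detection of Filamentary Structures in a Background of Uniform Random Points," *Annals of Statistics*, vol. 34, 2006.

[7] S. Korman, D. Reichman, and G. Tsur, "Tight Approximation of Image Matching," arXiv:1111.1713, 2011.

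[8] E. Romanov, T. Bendory, and O. Ordentlich, "Multi-Reference Alignment in High Dimensions: Sample Complexity and Phase Transition," arXiv:2007.11482, 2020.

[9] D.P. Huttenlocher and S. Ullman, "Recognizing Solid Objects by Alignment with an Image," *Int'l J. Computer Vision*, vol. 5, pp. 195–212, 1990.

[10] N. Littlestone and M.K. Warmuth, "Relating Data Compression and Learnability," technical report, Univ. of California, Santa Cruz, 1986.

[11] P. Indyk, R. Motwani, and S. Venkatasubramanian, "Geometric Matching under Noise: Combinatorial Bounds and Algorithms," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 1999.

[12] R.S. Strichartz, "Convolutions with Kernels Having Singularities on a Sphere," *Trans. Am. Math. Soc.*, vol. 148, pp. 461–471, 1970.

[13] W. Littman, "$L^p$–$L^q$ Estimates for Singular Integral Operators Arising from Hyperbolic Equations," *Proc. Symp. Pure Math.*, vol. 23, pp. 479–481, 1973.

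[14] A.D. Wyner, "The Common Information of Two Dependent Random Variables," *IEEE Trans. Information Theory*, vol. 21, pp. 163–179, 1975.

[15] M. Kneser, "Über den Rand von Parallelkörpern," *Mathematische Nachrichten*, vol. 5, pp. 241–251, 1951.

[16] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, second ed. Wiley, 2006.
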